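# Convergence of the Virtual Transmission Method, A Short Proof and the Exact Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a one-page convergence proof for the Virtual Transmission Method (VTM) of Wei and Yang. It applies to a symmetric positive definite (SPD) system split, at any level, into symmetric nonnegative definite (SNND) subgraphs. The impedance matrix must be SPD and the same at both ends of the lines.

The original theorem asserts that VTM always converges under these hypotheses. This is false, as a system with six unknowns shows. We prove that VTM converges from every initial guess if and only if the splitting has no *undamped mode*. SPD subgraphs always meet this condition. When it fails, suitable means of the twin potentials still converge to the exact boundary values, so the solution can still be recovered.

**Key words**: Virtual Transmission Method, Sparse Linear System, Electric Vertex Splitting, Convergence, Energy Identity, Robin–Schwarz Method

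## 1. Introduction

Let $Ax=b$ be an SPD linear system. VTM [1] solves it in parallel by cutting the graph of $A$ at some vertices and joining the cut vertices by virtual transmission lines. Theorem 6.1 of [1] asserts convergence for all SNND subgraphs, all positive impedances and all levels of splitting.

The proof in [1] covers SPD subgraphs and level-one splitting only. It forms a Schur complement, diagonalizes it using a matrix square root, estimates the powers of the iteration matrix, and finally identifies the limit.

A shorter route is the energy identity of Lions [2] and Després [3], since VTM is an algebraic form of their Robin–Schwarz method. The closest work is that of Gander and Santugini [4, Theorem 3.2]. They construct a fixed point by solving a flow problem at each cross point, and then sum the identity over the iterations. They treat $\eta-\Delta$ with $\eta>0$, so their local matrices are definite.

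The same identity appears in the analysis of the primal-dual method of multipliers [5], where strict convexity plays the role of definiteness. Another approach is to damp the iteration [6, 7], but this changes the algorithm.

For SNND subgraphs the identity shows only that the error approaches the null space of the split matrix. In fact the error need not tend to zero (Example 4.1). **Thus Theorem 6.1 of [1] cannot be proved as stated.** We keep all its hypotheses and prove a necessary and sufficient condition for its conclusion, together with a form of convergence that always holds.

The proof has four short steps and needs nothing beyond the spectral theorem for symmetric matrices. For SPD subgraphs it ends after the second. The first step is the usual existence argument for Lagrange multipliers, which replaces the flow construction of [4]. The second is the classical identity, for which we claim no novelty. The last two settle the semidefinite case: adding two consecutive line equations removes the currents and leaves a symmetric eigenvalue problem. There is no Schur complement, no estimate of an iteration matrix, and no separate argument for multilevel splitting.

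The last step follows the idea of Hautus's observability test [8]. Bai, Golub and Li [9] gave a criterion of a similar kind for a different splitting iteration.

Sections 2 and 3 describe the splitting and the algorithm. Section 4 states the results, and Section 5 concludes. The proofs are in the two appendices.

## 2. Electric Vertex Splitting

Electric Vertex Splitting (EVS) replaces each boundary vertex by several copies, and shares the weights and sources among them. The graph then falls into $N$ subgraphs with symmetric matrices $\tilde A_1,\dots,\tilde A_N$.

**Example 2.1**: Take six unknowns $p_j,m_j$, with $j$ read modulo 3, and let $A$ be the matrix of the quadratic form

$$\sum_{j=1}^3 (p_j+m_j)^2+(m_j-p_{j+1})^2 .$$

The form vanishes only if $p_{j+1}=m_j=-p_j$ for all $j$. Going once around the cycle gives $p_j=-p_j$, so $A$ is SPD. Split each $p_j$ into two twins. Subgraph $j$ consists of a copy of $p_j$, the inner vertex $m_j$ and a copy of $p_{j+1}$. Its matrix is

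$$\tilde A_j=\begin{pmatrix}1&1&0\\1&2&-1\\0&-1&1\end{pmatrix},$$

which is SNND with null vector $(-1,1,1)^T$.

For the general description we use restriction and exchange matrices, as in [7]. Put $K=\operatorname{diag}(\tilde A_1,\dots,\tilde A_N)$ and let $f$ be the vector of split sources. Let $R$ be the matrix that gives every copy the potential of its parent and leaves the inner vertices unchanged. The shares add up to the original weights and sources, so

$$R^TKR=A,\qquad R^Tf=b. \tag{2.1}$$

Throughout, $A$ is SPD and $K$ is SNND. By (2.1),

$$\ker K\cap\operatorname{range}R=\{0\}. \tag{2.2}$$

The copies of each boundary vertex are joined by lines into a connected graph. In [1] this graph is a single line at level one, a square at level two and a cube at level three. Any connected graph is allowed here, and levels may be mixed.

For a vector $x$ of potentials on the split graph, let $Bx$ list the potentials at all line ends. If $\omega$ lists the inflow currents at the line ends, then $B^T\omega$ is the total inflow at each vertex. Let $J$ exchange the two ends of every line, so that $J=J^T=J^{-1}$. Connectedness gives

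$$JBx=Bx\iff x\in\operatorname{range}R. \tag{2.3}$$

## 3. VTM

The impedance matrix $Z$ is indexed by the line ends. We assume that

$$Z\text{ is SPD},\qquad JZ=ZJ. \tag{3.1}$$

The second condition says that the two ends agree on the impedances, as required in Table 1 and Appendix 3 of [1]. Ordinary lines give a positive diagonal $Z$. Coupled lines, as in Section 7.2 of [1], give a nondiagonal one.

From an arbitrary guess $u^0,\omega^0$, VTM computes for $k\ge1$ the solution of

$$Kx^k=f+B^T\omega^k,\qquad u^k=Bx^k, \tag{3.2}$$

$$u^k+Z\omega^k=J\,(u^{k-1}-Z\omega^{k-1}). \tag{3.3}$$

These are equations (4.3) and (5.6) of [1], written for all subgraphs at once.

Define the symmetric matrices

$$D=B^TZ^{-1}B,\qquad W=B^TZ^{-1}JB .$$

Eliminating $\omega^k$ gives

$$(K+D)x^k=f+B^TZ^{-1}J\,(u^{k-1}-Z\omega^{k-1}). \tag{3.4}$$

If $x^T(K+D)x=0$, then $Kx=0$ and $Bx=0$, so $x=0$ by (2.3) and (2.2). Hence $K+D$ is SPD and the iteration is well defined.

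We measure vectors on the line ends by $\|w\|^2=w^TZ^{-1}w$. By (3.1), $J$ preserves this norm. Therefore $x^T(D-W)x=\frac12\|Bx-JBx\|^2$, and (2.3) gives

$$\ker(D-W)=\operatorname{range}R. \tag{3.5}$$

## 4. Convergence Theory of VTM

Write $x_*=A^{-1}b$. VTM converges to the solution when $x^k\to Rx_*$.

**Definition 4.1** (Undamped Mode): An undamped mode is a real vector $e\ne0$ such that $Ke=0$ and $We=cDe$ for some real number $c$.

**Theorem 4.1** (Convergence): Let an SPD system be split by EVS, at any level, into SNND subgraphs, and let $Z$ satisfy (3.1).

**(a)** VTM converges to the solution from every initial guess if and only if there is no undamped mode. In particular, it does so if all subgraphs are SPD.

**(b)** With or without undamped modes, and from every initial guess,

$$K(x^k-Rx_*)\to0,\qquad R^TD\,(x^k-Rx_*)\to0 .$$

The proof is in Appendix 1.

The first limit in (b) says that the total inflow $B^T\omega^k$ converges at every vertex. At level one, this is convergence of each line current.

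The second limit recovers the solution under the original hypotheses of [1]. If $Z$ is diagonal, give each copy of a boundary vertex the weight $\sum 1/Z_\ell$, summed over the lines $\ell$ attached to that copy. Then the weighted mean of the copies tends to the exact potential. At level one this is simply the mean of the two twins.

For coupled lines, the boundary values are obtained from $R^TDR\,\bar x^k=R^TDx^k$, whose boundary block is SPD and whose other entries vanish. In both cases the inner values follow from the inner rows of $Ax=b$, by one local solve in each subgraph.

**Example 4.1**: We return to Example 2.1, with any $Z$ satisfying (3.1). Let $e$ equal $(-1,1,1)^T$ on each subgraph. Then $Ke=0$. Every line joins a value $1$ to a value $-1$, so $JBe=-Be$. For $f=0$, the sequence

$$x^k=(-1)^ke,\qquad\omega^k=0$$

satisfies (3.2) and (3.3) and does not converge. This contradicts Theorem 6.1 of [1].

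Starting from zero does not help. Let $f$ be a unit source at $m_1$, let $u^0=\omega^0=0$, and put $\sigma_k=(Be)^TZ^{-1}u^k$. By (3.2), $(Be)^T\omega^k=-e^Tf=-1$ for $k\ge1$. Multiplying (3.3) by $(Be)^TZ^{-1}$ then gives $\sigma_1=1$, and $\sigma_k=-\sigma_{k-1}$ for $k\ge2$.

Undamped modes are absent in several common situations with singular subgraphs. Call a line *simple* if its parent vertex was split into just two copies, joined by this line alone.

**Corollary 4.1**: Under the hypotheses of Theorem 4.1, VTM converges to the solution from every initial guess in each of the following cases.

1. The splitting is level-one, and the subgraphs can be colored with two colors so that twins always have different colors.
2. The splitting is level-one, and $K$ has no positive off-diagonal entry.
3. $Z$ is diagonal, and the subgraphs can be ordered so that no nonzero null vector of $\tilde A_j$ vanishes at all the vertices joined to earlier subgraphs by simple lines.

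The proof is in Appendix 2. Case 3 allows multilevel splitting. It applies, for instance, when every singular subgraph has only constant null vectors and is linked to an SPD subgraph by a chain of subgraphs and simple lines.

**Example 4.2**: Cases 1 and 2 do not extend to level two. Split the $1\times1$ matrix $A=(2)$ into four copies around a square, with weights $0,1,0,1$ and $Z=I$. Then $e=(1,0,-1,0)^T$ satisfies $Ke=0$ and $We=0$, so it is an undamped mode.

## 5. Conclusion

For an SPD system with SNND subgraphs and impedances satisfying (3.1), undamped modes are the only obstruction to the convergence of VTM. There are none for SPD subgraphs, at any level of splitting. When they exist, the potentials may oscillate forever, but the solution can still be recovered from the means of the twin potentials.

## Appendix 1. Proof for the convergence theorem

**Step 1. Subtract the solution.** By (2.1), $KRx_*-f$ is orthogonal to $\operatorname{range}R$. By (3.5) and symmetry, it equals $(D-W)\mu$ for some $\mu$. Put $\omega_*=Z^{-1}(I-J)B\mu$. Then

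$$KRx_*=f+B^T\omega_*,\qquad J\omega_*=-\omega_*,\qquad JBRx_*=BRx_* .$$

So $(Rx_*,\omega_*)$ is a constant solution of (3.2) and (3.3). After subtracting it, we may assume $f=0$ and $x_*=0$.

**Step 2. Sum the energy.** Since $J$ preserves the norm, (3.3) and (3.2) give, for $k\ge1$,

$$\|u^k+Z\omega^k\|^2-\|u^{k+1}+Z\omega^{k+1}\|^2=\|u^k+Z\omega^k\|^2-\|u^k-Z\omega^k\|^2=4(u^k)^T\omega^k=4(x^k)^TKx^k .$$

The left side telescopes, so $\sum_k(x^k)^TKx^k<\infty$. As $K$ is SNND,

$$Kx^k\to0. \tag{A1.1}$$

If all subgraphs are SPD, then $x^k\to0$ and the proof is complete.

**Step 3. Remove the currents.** Write (3.3) at time $k+1$, and $J$ times (3.3) at time $k$:

$$u^{k+1}+Z\omega^{k+1}=J(u^k-Z\omega^k),\qquad u^{k-1}-Z\omega^{k-1}=J(u^k+Z\omega^k).$$

Add these equations, multiply by $B^TZ^{-1}$ and use (3.2). This gives $(D+K)x^{k+1}+(D-K)x^{k-1}=2Wx^k$. With $H=(K+D)^{-1}W$, it reads

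$$x^{k+1}+x^{k-1}=2Hx^k+2(K+D)^{-1}Kx^{k-1}. \tag{A1.2}$$

This holds for $k\ge2$, and also for $k=1$ if the initial guess satisfies (3.2).

**Step 4. Separate the eigenspaces.** By (A1.1), the last term of (A1.2) tends to zero. Hence, for any matrix $S$,

$$Sx^k\to0\quad\Longrightarrow\quad SHx^k\to0 .$$

Starting from $S=K$, we get $Kp(H)x^k\to0$ for every polynomial $p$.

The matrix $H$ is symmetric for the inner product defined by $K+D$. So the space is the direct sum of its real eigenspaces $V_c$, and the projection onto each $V_c$ is a polynomial in $H$. The component $x_c^k$ of $x^k$ in $V_c$ therefore satisfies $Kx_c^k\to0$. In finite dimensions this means that the distance from $x^k_c$ to $V_c\cap\ker K$ tends to zero. The nonzero vectors in these intersections are exactly the undamped modes. Writing $U$ for their span, we obtain

$$\operatorname{dist}(x^k,U)\to0. \tag{A1.3}$$

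**Part (a).** If there is no undamped mode, then $U=\{0\}$ and $x^k\to0$.

Conversely, let $e$ be an undamped mode, and start from $x^0=e$, $u^0=Be$, $\omega^0=0$. This guess satisfies (3.2), and (3.4) gives $x^1=He=ce$. By (A1.2), $x^k=t_ke$, where $t_0=1$, $t_1=c$ and $t_{k+1}=2ct_k-t_{k-1}$. These are the values of the Chebyshev polynomials at $c$. They satisfy $t_{2k}=2t_k^2-1$, so they do not tend to zero.

**Part (b).** The first limit is (A1.1). For an undamped mode $e$, (3.5) gives

$$(1-c)R^TDe=R^T(D-W)e=0 .$$

Here $c\ne1$, since otherwise $e\in\ker K\cap\operatorname{range}R=\{0\}$. So $R^TD$ vanishes on $U$, and (A1.3) gives the second limit. ∎

## Appendix 2. Proof for the corollary

Suppose that $e$ is an undamped mode. In each case we show that $e=0$, a contradiction.

At level one, each vertex carries at most one line end, so $B^T$ is injective. Thus $We=cDe$ becomes $JBe=cBe$. We have $Be\ne0$ because $K+D$ is SPD, so $c=\pm1$. Appendix 1 showed that $c\ne1$. Hence $e$ takes opposite values on twins.

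**Case 1.** Change the sign of $e$ on the subgraphs of one color. The result lies in $\ker K$ and takes equal values on twins. It is zero by (2.3) and (2.2).

**Case 2.** The vector $|e|$ of absolute values takes equal values on twins, and $0\le|e|^TK|e|\le e^TKe=0$. So $K|e|=0$, and $|e|$ is zero for the same reason.

**Case 3.** If a simple line joins the vertices $p$ and $q$, then row $p$ of $We=cDe$ reads $e_q=ce_p$. So $e_p=0$ implies $e_q=0$. If $e$ vanishes on all subgraphs before the $j$-th, it therefore vanishes at the vertices joined to them by simple lines. By hypothesis it then vanishes on subgraph $j$. Induction gives $e=0$. ∎
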